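# An Extension of a Theorem of Bapat and Raghavan to Noncommuting Constraints and Its Application to Scaling by Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $W$ be a real linear space of $n\times n$ Hermitian matrices, closed under double commutators. Let $X,Y$ be positive semidefinite matrices with the same range. We show that there is an $H\in W$ such that $\Pi=e^{H/2}Xe^{H/2}$ satisfies $\operatorname{tr}(A\Pi)=\operatorname{tr}(AY)$ for all $A\in W$. The diagonal case is the scaling theorem of Bapat and Raghavan. More generally, $X$ need only be nonnegative in a sense determined by $W$, and the zero pattern condition need only hold for one member of $W$ at a time. Without the closure assumption the equations can be met approximately, and exactly if $\operatorname{tr}(A^2X)>0$ for every nonzero $A\in W$. The proof uses Brouwer's theorem and an induction that treats approximate solutions escaping to infinity. As applications we obtain zero pattern conditions under which positive maps, and forms that are nonnegative on product vectors, can be scaled exactly to prescribed marginals by positive definite factors.

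## INTRODUCTION

If $X$ is Hermitian and $Z$ is positive definite, we call $ZXZ$ a scaling of $X$. The usual task is to choose $Z$ from a given family so that $ZXZ$ satisfies given linear equations. For diagonal matrices this is the fitting of a loglinear model, or the adjustment of a table to known totals. Nondiagonal problems arise in quantum information. There $X$ is the state of a system with several parts, $Z=Z_1\otimes\cdots\otimes Z_d$ is a local filter, and the state of each part is prescribed. Adjusting a quantum channel to an observed input and output is a problem of the same kind [11].

The diagonal theory grew out of the work of Sinkhorn [19] and of Darroch and Ratcliff [6]. Bapat and Raghavan [1] allowed zero entries. They proved that if $C=(c_{ij})$ is real and $x,y\geqslant0$ have the same zero pattern, then some vector $\pi_j=x_j\prod_i z_i^{c_{ij}}$ with all $z_i>0$ satisfies $C\pi=Cy$. They assumed that $Cy\ne0$ and that the feasible set is bounded. Other proofs and exact solvability criteria are given in [7, 9, 18], and [13] is a survey.

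The nondiagonal problem is well understood when the prescribed marginals are scalar matrices. Gurvits [12] characterized approximate scalability of positive maps, and Cariello [5] treated exact scalability. States with several parts are covered by [14, 21]. For nonscalar marginals, Friedland [10] used Brouwer's theorem to prove a conjecture of Georgiou and Pavon [11]. His result concerns two positive definite marginals and a strictly positive channel, so there are no zeros. A related degree argument, for measures on projective space that do not charge hyperplanes, appears in [2].

With zeros and nonscalar marginals, Franks [8] and Bürgisser et al. [4] characterized approximate scalability for positive semidefinite $X$. Exact scalability in that setting can be approached through the criterion of Mundet i Riera [17]. These methods use a group of scalings and produce triangular or general invertible factors. Discarding the unitary part of such a factor rotates the marginal, and positive definite factors may fail to exist even when triangular ones do (Remark 3).

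We prove a theorem that gives exact marginals and positive definite factors in the presence of zeros. It allows any number of nonscalar marginals and does not require $X$ to be positive semidefinite. We know of no earlier result of this kind.

Throughout, $W$ is a real linear space of $n\times n$ Hermitian matrices with inner product $\operatorname{tr}(AB)$, and $[A,B]=AB-BA$. For Hermitian $X$ and $H$ put
$$X^H=e^{H/2}Xe^{H/2}.$$
Each $A\in W$ has a spectral decomposition $A=\sum_a aP_a$ over its distinct eigenvalues. The projections $P_a$ arising from all $A\in W$ are the *cells* of $W$. A Hermitian matrix $X$ is *$W$-nonnegative* if $\operatorname{tr}(PX^H)\geqslant0$ for every cell $P$ and every $H\in W$. Positive semidefinite matrices are $W$-nonnegative for every $W$.

Let $X$ be $W$-nonnegative. A real linear functional $b$ on $W$ is *compatible* with $X$ if, for each $A=\sum_a aP_a$ in $W$, there are numbers $y_a\geqslant0$ such that
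$$\sum_a ay_a=b(A),\qquad x_a=0\Leftrightarrow y_a=0,\qquad\text{where } x_a=\operatorname{tr}(P_aX).\tag{1}$$
This is the zero pattern hypothesis of [1] for the single constraint $A$. If we require only $x_a=0\Rightarrow y_a=0$, we call $b$ *weakly compatible*. Our main result is as follows.

**THEOREM 1.** *Let $X$ be $W$-nonnegative and let $b$ be compatible with $X$. Suppose that one of the following holds:*

(a) *$[[A,B],C]\in W$ for all $A,B,C\in W$;*

(b) *$\operatorname{tr}(A^2X)>0$ for every nonzero $A\in W$.*

*Then there is an $H\in W$ such that*
$$\operatorname{tr}(AX^H)=b(A)\qquad\text{for all }A\in W.\tag{2}$$
*If $W$ is arbitrary and $b$ is only weakly compatible with $X$, there are $H_k\in W$ with $\operatorname{tr}(AX^{H_k})\to b(A)$ for all $A\in W$.*

Spaces satisfying (a) are known as Lie triple systems. We postpone the proof and first draw some consequences.

Let $X,Y$ be positive semidefinite with the same range. For an orthogonal projection $P$,
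$$\operatorname{tr}(PX)=0\iff PX=0\iff PY=0\iff\operatorname{tr}(PY)=0.$$
Thus $b(A)=\operatorname{tr}(AY)$ is compatible with $X$, with $y_a=\operatorname{tr}(P_aY)$. This gives the first statement of the abstract.

In particular, take $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $W=\{\operatorname{diag}(C^Tw):w\in\mathbf R^m\}$. Condition (a) is trivial. With $z_i=e^{w_i}$, the diagonal entries of $X^H$ are $x_j\prod_i z_i^{c_{ij}}$, and we recover the theorem of [1].

The set of sums $\sum_a ay_a$ allowed in (1) depends only on the signs of those $a$ with $x_a>0$. Considering both $A$ and $-A$, we see that compatibility is equivalent to the following condition for every $A\in W$:

$(*)$ *If $x_a=0$ for all $a>0$, then $b(A)\leqslant0$, with equality only if also $x_a=0$ for all $a<0$.*

Weak compatibility is the same condition without the clause on equality.

The next two theorems concern $\mathbf C^{n_1}\otimes\cdots\otimes\mathbf C^{n_d}$, with $W$ the space of matrices
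$$A_1\otimes I\otimes\cdots\otimes I+\cdots+I\otimes\cdots\otimes I\otimes A_d,\qquad A_i\text{ Hermitian}.\tag{3}$$
Commutators are computed in each factor separately, so (a) holds. Each cell is a sum of projections $vv^*$ onto product vectors $v=v_1\otimes\cdots\otimes v_d$. For $H\in W$, the matrix $e^{H/2}$ is a tensor product of positive definite matrices, so it preserves product vectors. Hence $X$ is $W$-nonnegative whenever $v^*Xv\geqslant0$ for all product vectors $v$. Such a Hermitian $X$ is called *block positive*. Its *marginals* are its partial traces onto the $d$ factors.

A linear map between matrix algebras is *positive* if it preserves positive semidefiniteness. Complete positivity is not assumed below.

**THEOREM 2.** *Let $T$ be a positive map from $r\times r$ to $s\times s$ complex matrices. Let $R_1,R_2$ be positive definite, of orders $r,s$ and of trace one. Suppose that for all orthogonal projections $P,Q$ with $\operatorname{tr}(QT(P))=0$,*
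$$\operatorname{tr}(PR_1)+\operatorname{tr}(QR_2)\leqslant1,$$
*with equality only if $\operatorname{tr}((I-Q)T(I-P))=0$. Then there are positive definite $Z_1,Z_2$ such that the map $\widetilde T(M)=Z_2T(Z_1MZ_1)Z_2$ and its adjoint satisfy*
$$\widetilde T^*(I)=R_1,\qquad \widetilde T(I)=R_2.$$

*Proof.* Define a block positive $X$ by $\operatorname{tr}((A\otimes B)X)=\operatorname{tr}(BT(A))$. For $G=A\otimes I-I\otimes B$ in $W$, put $b(G)=\operatorname{tr}(AR_1)-\operatorname{tr}(BR_2)$. This is well defined because $R_1,R_2$ have equal traces. The desired conclusion is exactly (2), so it suffices to check $(*)$.

Take orthonormal eigenbases $u_i$ of $A$ and $v_j$ of $B$, with eigenvalues $\alpha_i$ and $\beta_j$. Put $x_{ij}=v_j^*T(u_iu_i^*)v_j\geqslant0$. The premise of $(*)$ says that $x_{ij}=0$ whenever $\alpha_i>\beta_j$.

Let $P_t$ be the spectral projection of $A$ for $(t,\infty)$, and $Q_t$ that of $B$ for $(-\infty,t]$. Then $\operatorname{tr}(Q_tT(P_t))=0$, and therefore
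$$b(G)=\int_{-\infty}^{\infty}\bigl(\operatorname{tr}(P_tR_1)+\operatorname{tr}(Q_tR_2)-1\bigr)\,dt\leqslant0.$$
The integrand is a nonpositive, right continuous step function. If $b(G)=0$, it vanishes everywhere, so $\operatorname{tr}((I-Q_t)T(I-P_t))=0$ for all $t$. Taking $t=\alpha_i$ gives $x_{ij}=0$ whenever $\alpha_i<\beta_j$. ∎

**THEOREM 3.** *Let $X$ be block positive, and let $R_1,\dots,R_d$ be Hermitian of orders $n_1,\dots,n_d$. For each choice of orthonormal bases of the factors, regard the diagonal of $X$ as a $d$ dimensional array. Suppose that for every such choice, some nonnegative array with the same zero pattern has the diagonals of $R_1,\dots,R_d$ as its one dimensional marginals. Then there are positive definite $Z_1,\dots,Z_d$ such that*
$$(Z_1\otimes\cdots\otimes Z_d)\,X\,(Z_1\otimes\cdots\otimes Z_d)$$
*has marginals $R_1,\dots,R_d$.*

*In particular, if $X,Y$ are block positive and $v^*Xv=0\Leftrightarrow v^*Yv=0$ for product vectors $v$, then $X$ can be scaled in this way to the marginals of $Y$.*

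*Proof.* For $A$ as in (3), put $b(A)=\sum_i\operatorname{tr}(A_iR_i)$. The hypothesis forces the $R_i$ to have equal traces, so $b$ is well defined. Choose bases that diagonalize the $A_i$, and take the array supplied by the hypothesis. Let $y_a$ be the sum of its entries at the positions where $A$ has eigenvalue $a$. Then (1) holds, and Theorem 1 applies. For the last statement, use the diagonal of $Y$ as the array. ∎

**REMARK 1.** The hypothesis of Theorem 2 is the analogue of the pattern condition of Brualdi [3] and Menon and Schneider [16]. It holds automatically if $T$ sends every nonzero positive semidefinite matrix to a positive definite one, which is the situation of [10]. The map $M\mapsto\widetilde T(R_1^{-1/2}MR_1^{-1/2})$ preserves traces and carries $R_1$ to $R_2$.

Theorem 3 also yields an exact criterion for general invertible factors $g=g_1\otimes\cdots\otimes g_d$. For block positive $X$, some $gXg^*$ has marginals $R_i$ if and only if there is a block positive $Y$ with these marginals whose set of product zeros is the image of that of $X$ under such a tensor product. For necessity take $Y=gXg^*$. For sufficiency, match the zeros first and then apply Theorem 3. Thus the exactly attainable marginals depend on the zero pattern alone.

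The proof of Theorem 1 rests on three lemmas. From now on $X$ is $W$-nonnegative, and the continuous map $F:W\to W$ is defined by
$$\operatorname{tr}(AF(H))=\operatorname{tr}(AX^H)-b(A),\qquad A\in W.$$
Equation (2) says that $F(H)=0$.

**LEMMA 1.** *Suppose that $b$ is weakly compatible with $X$ and that $F$ has no zero. Then there are positive numbers $t_k\to\infty$ and $\epsilon_k\to0$, and unit vectors $A_k\to D$ in $W$, such that*
$$F(t_kA_k)=-\epsilon_kA_k.$$
*If $b$ is compatible with $X$, then $\operatorname{tr}(D^2X)=0$ and $b(D)=0$.*

*Proof.* For $A\in W$, in the notation of (1), put
$$\psi_A(t)=\operatorname{tr}(AF(tA))=\sum_a a\,(e^{ta}x_a-y_a).$$
The first expression is continuous in $A$, and the second is nondecreasing in $t$. If $x_a>0$ for some $a>0$, then $\psi_A(\infty)=\infty$. Otherwise $x_a=y_a=0$ for all $a>0$, and
$$\psi_A(\infty)=\sum_{a<0}|a|\,y_a\geqslant0.\tag{4}$$

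By Brouwer's theorem, the map $H\mapsto-kF(H)/\|F(H)\|$ has a fixed point in the closed ball of radius $k$. This point has the form $kA_k$ with $\|A_k\|=1$, and $F(kA_k)=-\epsilon_kA_k$ with $\epsilon_k>0$. Pass to a subsequence along which $A_k\to D$, and call the radii $t_k$.

For fixed $t$ and large $k$ we have $\psi_{A_k}(t)\leqslant\psi_{A_k}(t_k)=-\epsilon_k$. Hence
$$0\leqslant\limsup_k\epsilon_k\leqslant-\psi_D(t)\qquad\text{for every }t.$$
Since $\psi_D(\infty)\geqslant0$, it follows that $\epsilon_k\to0$ and $\psi_D(\infty)=0$.

If $b$ is compatible, (4) and the equivalence in (1) now give $x_a=y_a=0$ for every nonzero eigenvalue $a$ of $D$. Thus $\operatorname{tr}(D^2X)=b(D)=0$. ∎

For the next two lemmas assume (a). Let $L$ be the real span of the matrices $[A,B]$ with $A,B\in W$. Its members are skew-Hermitian, and $[L,W]\subseteq W$. Let $\mathcal U$ be the compact group of unitary matrices $U$ with $UWU^*=W$. It contains $e^S$ for every $S\in L$, and conjugation by its members carries cells to cells.

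For positive semidefinite $X$, the next lemma is a form of the properness of the moment map on an orbit closure [20]. The first paragraph of its proof is a standard conjugacy argument from Lie theory [15].

**LEMMA 2.** *Assume* (a). *If $H_k\in W$ and the sequence $F(H_k)$ is bounded, then the sequence $\operatorname{tr}X^{H_k}$ is bounded.*

*Proof.* Let $V$ be a maximal commuting subspace of $W$, and let $Q_1,\dots,Q_q$ project onto its joint eigenspaces. A generic $A_0\in V$ has exactly these eigenprojections, so they are cells. Given $H\in W$, choose $H'=U^*HU$, with $U\in\mathcal U$, to maximize $\operatorname{tr}(A_0H')$. Put $S=[H',A_0]\in L$. Differentiating along $e^{tS}H'e^{-tS}$ at $t=0$ gives
$$0=\operatorname{tr}(A_0[S,H'])=\operatorname{tr}(S^2).$$
Since $S$ is skew-Hermitian, $S=0$. Thus $H'$ commutes with each $Q_j$, and hence with $V$. By maximality, $H'\in V$.

We may therefore write $H_k=U_k(\sum_jh_{kj}Q_j)U_k^*$, where $U_k\in\mathcal U$ and $\sum_jh_{kj}Q_j\in V$. Put
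$$x_{kj}=\operatorname{tr}(U_kQ_jU_k^*X),\qquad\pi_{kj}=e^{h_{kj}}x_{kj},\qquad s_k=\sum_j\pi_{kj}=\operatorname{tr}X^{H_k}.$$
Here $0\leqslant x_{kj}\leqslant\operatorname{tr}X$. For each fixed $A=\sum_ja_jQ_j\in V$, the numbers
$$\sum_ja_j\pi_{kj}=\operatorname{tr}(U_kAU_k^*X^{H_k})$$
are bounded, because $F(H_k)$ is bounded.

Suppose that $s_k\to\infty$ along a subsequence. We may assume that $\pi_{kj}/s_k\to p_j$, where $p$ is a probability vector. Then $\sum_ja_jp_j=0$ for every $A\in V$. In particular, $\sum_jh_{kj}p_j=0$ for every $k$. But $p_j>0$ forces $\pi_{kj}\to\infty$, and hence $h_{kj}\to\infty$. This is a contradiction. ∎

The last lemma shows that a single relation $\operatorname{tr}(D^2M)=0$ forces a whole family of constraint values to vanish. They continue to vanish under every scaling in $W$ that commutes with $D$.

**LEMMA 3.** *Assume* (a). *For $D\in W$, let $W_0=\{A\in W:[A,D]=0\}$, and let $W_1$ be its orthogonal complement in $W$. Let $M$ be Hermitian, with $\operatorname{tr}(PM)\geqslant0$ for every cell $P$ and $\operatorname{tr}(D^2M)=0$. Then*
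$$\operatorname{tr}(AM^H)=0\qquad\text{for all }H\in W_0,\quad A\in\mathbf RD+W_1.$$

*Proof.* Fix $H\in W_0$, and write $H=\sum_jh_jQ_j$, $D=\sum_jd_jQ_j$ in terms of joint eigenprojections. These are the eigenprojections of $H+sD$ for generic $s$, so they are cells. Since $\sum_jd_j^2\operatorname{tr}(Q_jM)=0$, we have $\operatorname{tr}(Q_jM)=0$ whenever $d_j\ne0$. In particular,
$$\operatorname{tr}(DM^H)=\sum_jd_je^{h_j}\operatorname{tr}(Q_jM)=0.$$

Let $S\in L$. If $d_j\neq0$, the function $t\mapsto\operatorname{tr}(e^{tS}Q_je^{-tS}M)$ is nonnegative and vanishes at $0$. Its derivative there, $\operatorname{tr}([S,Q_j]M)$, is therefore zero. Consequently
$$\phi_S(s)=\operatorname{tr}\bigl([S,e^{H+sD}]M\bigr)=\sum_je^{h_j+sd_j}\operatorname{tr}([S,Q_j]M)\tag{5}$$
does not depend on $s$.

The operators $[H,\cdot\,]$ and $[D,\cdot\,]$ preserve the real space $W+L$. They commute and are self-adjoint for the inner product $\operatorname{Re}\operatorname{tr}(E^*E')$. Hence $W+L$ is spanned by matrices $E$ with
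$$[D,E]=\alpha E,\qquad[H,E]=\beta E,\qquad\alpha,\beta\in\mathbf R.$$
For such an $E$, put $A=E+E^*\in W$ and $S=E-E^*\in L$. These matrices $A$ span $W$. If $\alpha=0$, then $A\in W_0$. If $\alpha\ne0$, then $A=\alpha^{-1}[D,S]$, which is orthogonal to $W_0$. Thus those with $\alpha\ne0$ span $W_1$, and it is enough to treat one of them.

Put $G=H+sD$ and $\gamma=\beta+s\alpha$. From $e^{G/2}E=e^{\gamma/2}Ee^{G/2}$ we get
$$[E,e^G]=-2\sinh(\gamma/2)\,e^{G/2}Ee^{G/2}.$$
Adding this identity to its adjoint gives $[S,e^G]=-2\sinh(\gamma/2)\,e^{G/2}Ae^{G/2}$. Therefore
$$\phi_S(s)=-2\sinh\Bigl(\frac{\beta+s\alpha}{2}\Bigr)\operatorname{tr}(AM^{H+sD}).$$
This vanishes at $s=-\beta/\alpha$, so by (5) it vanishes identically. Hence $\operatorname{tr}(AM^{H+sD})=0$ for $s\ne-\beta/\alpha$, and by continuity for all $s$. Take $s=0$. ∎

*Proof of Theorem 1.* By Lemma 1, either $F$ has a zero or $F(t_kA_k)\to0$. This proves the assertion for weakly compatible $b$.

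Now let $b$ be compatible. Under (b) no unit vector $D\in W$ has $\operatorname{tr}(D^2X)=0$, so Lemma 1 shows that $F$ has a zero.

Under (a) we use induction on $\dim W$, the case $W=0$ being trivial. Suppose that $F$ has no zero. Take $t_k,\epsilon_k,A_k,D$ from Lemma 1, and put $\Pi_k=X^{t_kA_k}$. Let $W_0,W_1$ be as in Lemma 3. We first show that $b$ vanishes on $\mathbf RD+W_1$.

If $P$ is a cell, then $I-P$ is a sum of cells, so
$$0\leqslant\operatorname{tr}(P\Pi_k)\leqslant\operatorname{tr}\Pi_k.$$
The right side is bounded by Lemma 2. Let $\Gamma$ be the real span of the cells. It has a basis of cells, and it contains $A$ and $A^2$ for every $A\in W$. The orthogonal projections $Y_k$ of $\Pi_k$ onto $\Gamma$ are therefore bounded, and we may assume that $Y_k\to Y$. Then $\operatorname{tr}(PY)\geqslant0$ for every cell $P$. Since $F(t_kA_k)\to0$, we also have
$$\operatorname{tr}(AY)=b(A),\qquad A\in W.\tag{6}$$

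Every eigenvalue $a$ of $A_k$ has $|a|\leqslant1$. With $a^-=\max(-a,0)$, we have $a^2\leqslant a+2a^-$ and $a^-e^{t_ka}\leqslant1/t_k$. Summing over the spectrum of $A_k$ gives
$$
0\leqslant\operatorname{tr}(A_k^2Y_k)=\sum_aa^2e^{t_ka}x_a
\leqslant\operatorname{tr}(A_k\Pi_k)+\frac{2\operatorname{tr}X}{t_k}
=b(A_k)-\epsilon_k+\frac{2\operatorname{tr}X}{t_k}.
$$
The last expression tends to $b(D)=0$, so $\operatorname{tr}(D^2Y)=0$. Lemma 3 with $M=Y$ and $H=0$, together with (6), now yields
$$b(A)=0,\qquad A\in\mathbf RD+W_1.\tag{7}$$

Let $W'=\{A\in W_0:\operatorname{tr}(AD)=0\}$, so that
$$W=W'\oplus\mathbf RD\oplus W_1.$$
If $A,B,C\in W'$, then $[[A,B],C]$ lies in $W$ and commutes with $D$. Moreover,
$$\operatorname{tr}\bigl(D[[A,B],C]\bigr)=\operatorname{tr}\bigl([A,B][C,D]\bigr)=0.$$
Thus $W'$ satisfies (a). Nonnegativity and compatibility pass to subspaces, and $\dim W'<\dim W$. By induction there is an $H\in W'$ for which (2) holds for all $A\in W'$.

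For $A\in\mathbf RD+W_1$, the left side of (2) is zero by Lemma 3 with $M=X$, and the right side is zero by (7). Hence $F(H)=0$, contrary to our supposition. ∎

**REMARK 2.** Exact scaling can fail if neither (a) nor (b) holds. Let $W$ be spanned by $C_1,C_2$, where
$$C_1=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad X=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad Y=2X.$$
If $\operatorname{tr}(C_2X^H)=\operatorname{tr}(C_2Y)=0$, the first coordinate vector is an eigenvector of $e^{H/2}$, and hence of $H$. So $H$ is a multiple of $C_2$ and $X^H=X$. But $\operatorname{tr}(C_1X)\ne\operatorname{tr}(C_1Y)$.

**REMARK 3.** Compatibility cannot be replaced by the existence of triangular factors. Let $X=vv^*$, where
$$v=\sum_{i,j}M_{ij}\,e_i\otimes e_j,\qquad M=\begin{bmatrix}1&1\\1&-1\end{bmatrix},$$
and prescribe $R_1=R_2=\operatorname{diag}(4,1)$. Factors $g_1,g_2$ replace $M$ by $N=g_1Mg_2^T$, and the requirement is $NN^*=N^*N=\operatorname{diag}(4,1)$. This means that $N$ is diagonal with $|N_{11}|=2$ and $|N_{22}|=1$. Gaussian elimination supplies lower triangular factors.

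If $g_1,g_2$ were positive definite, then $M^*N=(M^*g_1M)g_2^T$ would have positive eigenvalues with product $4$. Their sum would be at least $4$, whereas $|\operatorname{tr}(M^*N)|\leqslant3$.

When the members of $W$ commute, compatibility is also necessary for (2), as one sees by taking $y_a=\operatorname{tr}(P_aX^H)$. In general it is only sufficient, since a scaling can move the range of $X$.

**REMARK 4.** In contrast with the diagonal case, the scaled matrix need not be unique, even for positive definite $X$. Put
$$X_\pm=\begin{bmatrix}15&\pm28\\\pm28&53\end{bmatrix},\qquad Z_\pm=\begin{bmatrix}3&\pm1\\\pm1&1\end{bmatrix},\qquad X=X_+\otimes e_1e_1^*+X_-\otimes e_2e_2^*.$$
Direct multiplication gives
$$Z_\pm X_\pm Z_\pm=\begin{bmatrix}356&\pm210\\\pm210&124\end{bmatrix},\qquad Z_\pm X_\mp Z_\pm=\begin{bmatrix}20&\mp14\\\mp14&12\end{bmatrix}.$$
Thus $Z_+\otimes\operatorname{diag}(1,\sqrt{15})$ and $Z_-\otimes\operatorname{diag}(\sqrt{15},1)$ produce different scalings of $X$. Both have marginals $\operatorname{diag}(656,304)$ and $480I$.

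**REMARK 5.** Part (b) applies to overlapping marginals, where the scale factors need not come from a group. On a product of three factors, let $W$ consist of the sums $H_{12}+H_{13}+H_{23}$, where the Hermitian matrix $H_{ij}$ acts only on factors $i$ and $j$. If $X,Y$ are positive definite, then some $X^H$ with $H\in W$ has the same three two-factor marginals as $Y$. The same holds for any family of marginals and any number of factors. It also holds for positive semidefinite $X,Y$ with the same range, provided that no nonzero member of $W$ annihilates $X$. The maximum entropy method [22] gives instead a matrix of the form $\exp(\log X+H)$, which in general differs from $X^H$.

## REFERENCES

1. R. B. Bapat and T. E. S. Raghavan, An extension of a theorem of Darroch and Ratcliff in loglinear models and its application to scaling multidimensional matrices, *Linear Algebra Appl.* 114/115:705–715 (1989).
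2. J.-P. Bourguignon, P. Li, and S.-T. Yau, Upper bound for the first eigenvalue of algebraic submanifolds, *Comment. Math. Helv.* 69:199–207 (1994).
3. R. A. Brualdi, Convex sets of non-negative matrices, *Canad. J. Math.* 20:144–157 (1968).
4. P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes, in *Proc. 59th IEEE FOCS*, 2018.
5. D. Cariello, Sinkhorn–Knopp theorem for rectangular positive maps, *Linear Multilinear Algebra* 67:2345–2365 (2019).
6. J. N. Darroch and D. Ratcliff, Generalized iterative scaling for log-linear models, *Ann. Math. Statist.* 43:1470–1480 (1972).
7. J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, *Linear Algebra Appl.* 114/115:717–735 (1989).
8. C. Franks, Operator scaling with specified marginals, in *Proc. 50th ACM STOC*, 2018; arXiv:1801.01412.
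9. S. Friedland, Positive diagonal scaling of a nonnegative tensor to one with prescribed slice sums, *Linear Algebra Appl.* 434:1615–1619 (2011).
10. S. Friedland, On Schrödinger's bridge problem, *Sb. Math.* 208:1705–1721 (2017).
11. T. T. Georgiou and M. Pavon, Positive contraction mappings for classical and quantum Schrödinger systems, *J. Math. Phys.* 56:033301 (2015).
12. L. Gurvits, Classical complexity and quantum entanglement, *J. Comput. System Sci.* 69:448–484 (2004).
13. M. Idel, A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps, arXiv:1609.06349, 2016.
14. G. Kempf and L. Ness, The length of vectors in representation spaces, in *Algebraic Geometry*, Lecture Notes in Math. 732, Springer, 1979, pp. 233–243.
15. A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed., Birkhäuser, Boston, 2002.
16. M. V. Menon and H. Schneider, The spectrum of a nonlinear operator associated with a matrix, *Linear Algebra Appl.* 2:321–334 (1969).
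17. I. Mundet i Riera, A Hilbert–Mumford criterion for polystability in Kaehler geometry, *Trans. Amer. Math. Soc.* 362:5169–5187 (2010).
18. U. G. Rothblum, Generalized scalings satisfying linear equations, *Linear Algebra Appl.* 114/115:765–783 (1989).
19. R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Statist.* 35:876–879 (1964).
20. R. Sjamaar, Convexity properties of the moment mapping re-examined, *Adv. Math.* 138:46–91 (1998).
21. F. Verstraete, J. Dehaene, and B. De Moor, Normal forms and entanglement measures for multipartite quantum states, *Phys. Rev. A* 68:012103 (2003).
22. E. H. Wichmann, Density matrices arising from incomplete measurements, *J. Math. Phys.* 4:884–896 (1963).
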